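\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Open Question}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gray}{\operatorname{gray}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}

\title{Graph Game Forms and Monotone Circuits:\\
Exact Exponents for Fixed Regular Winning Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph game form is a game on a finite graph in which input bits decide who wins at the leaves. It defines a monotone boolean function, and Pauly asked how much more concise such definitions are than monotone circuits. We answer this for parameter-free forms, possibly with several outputs, under any fixed prefix-independent $\omega$-regular winning condition. For forms of size $L$, the worst-case monotone circuit size is $L^{2\pm o(1)}$ for reachability and safety, and $L^{3\pm o(1)}$ for every other such condition.

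We also determine the worst-case cost of translating between any two such conditions. It is linear if the parity index of the first fits into that of the second, and $L^{2\pm o(1)}$ in all other cases. Thus the alternation hierarchy of least and greatest fixed points is strict for the size of monotone computations. At every level, the gap has the largest possible exponent.

The lower bounds come from explicit games in which each player reads a private clock off the current position. Small monotone devices are unable to exploit that there are far fewer positions than pairs of clock values.
\end{abstract}

\section{Introduction}

Evaluating a monotone circuit means solving a game: one player chooses at the $\vee$-gates, the other at the $\wedge$-gates, and the input bit they arrive at names the winner. Conversely, a game on a finite graph whose leaves are labelled by input bits defines a monotone function. The graph may now have cycles, provided that a winning condition settles the infinite plays. Pauly \cite{pauly} calls these objects \emph{graph game forms}, and shows that they define exactly the monotone functions.

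Cycles and winning conditions can therefore only affect the size of a definition. Our aim is to find out by how much. The case of reachability, which corresponds to one least fixed point, is \cite[Open Question 11]{pauly}. Richer conditions correspond to alternating fixed points, and for them the question splits in two: what does it cost to remove all cycles, and what does it cost to make do with a simpler condition?

The B\"uchi condition illustrates the first question. The textbook algorithm runs two nested iterations over a form of size $L$, and unrolls to a circuit of size $O(L^3)$. We show that the exponent $3$ is optimal among all monotone circuits. It then remains $3$ for every fixed larger number of priorities. For the second question, one might expect that giving up one priority out of a hundred is cheap. In fact it can nearly square the size, just as giving up ninety-nine does. Together, these results determine the exponents for all prefix-independent $\omega$-regular conditions (Theorem \ref{theo:main}).

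The hard forms are built in Section \ref{sec:clocks}. Section \ref{sec:local} develops the main tool, a local description of any competing form that is not too large. Sections \ref{sec:cubic} and \ref{sec:hierarchy} contain the two lower bounds, and Section \ref{sec:proof} assembles the main theorem. We return to the original question about fixed points in Section \ref{sec:application}.

\subsection{Related work}

Rivest \cite{rivest} showed that feedback can save a constant factor in monotone circuits. Reachability forms are cyclic monotone circuits, and these characterize the power of the fusion method \cite{nakayama,cavalar}. Our cubic bound concerns functions with reachability forms of roughly quadratic size, so that method alone cannot give it.

The alternation hierarchy of the $\mu$-calculus is strict in expressive power \cite{bradfield,arnold}. On inputs of fixed length all levels are equally expressive, and size is what remains to be compared. Lower bounds for nested fixed points are known for black-box algorithms \cite{parys} and for separating automata \cite{czerwinski}. Our competitors know the whole game and may be organized in any way, as long as they are monotone. The matching upper bounds are direct consequences of the universal trees of \cite{lazic,czerwinski}; see \cite{anp} for the use of one tree per player.

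The proofs borrow several ideas. Hiding a search problem behind pointers is the lifting technique of \cite{raz,garg}, and Lemma \ref{lemma:local} is a sunflower argument in the tradition of \cite{razborov85,lovett}, applied here to parity signatures \cite{emerson,jurdzinski}. Folding a long adversary strategy into a small instance is the idea behind supercritical trade-offs \cite{razborov16}, which were obtained for monotone circuits in \cite{rezende,goos}. The last step of Section \ref{sec:cubic} plays a random path against a fixed order of operations, as Eppstein \cite{eppstein} does for shortest path relaxations.

\section{Introducing translation costs}

\begin{definition}
Let $\Gamma$ be a finite alphabet and let $W\subseteq\Gamma^\omega$ be prefix-independent. A \emph{$W$-form} is a finite directed graph with a list of start vertices. Each vertex without successors (a \emph{leaf}) is labelled by an input variable or a constant bit. Each other vertex carries a letter of $\Gamma$ and belongs to Player 1 or Player 2.

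Given an input, Player 1 wins a finite play if it ends in a leaf of value $1$, and an infinite play if its letters form a word in $W$. The $j$-th output bit is $1$ iff she has a winning strategy from the $j$-th start vertex. The \emph{size} of a form is its number of vertices and edges. A \emph{monotone circuit} is an acyclic form.
\end{definition}

These are the forms of \cite[Definition 7]{pauly} without parameters. Keeping $W$ fixed prevents a form from hiding its complexity in the winning condition.

\begin{definition}
The \emph{cost} of translating one class of forms into another is the function mapping $L$ to the least $L'$ such that every function defined by a form of size at most $L$ in the first class is defined by a form of size at most $L'$ in the second.
\end{definition}

An \emph{index} is a set $\{0,\dots,k-1\}$ or $\{1,\dots,k\}$ with $k\geq1$. The two indices of cardinality $k$ are \emph{dual} to each other. In an \emph{$I$-form}, the letters are \emph{priorities} from the index $I$, and Player 1 wins an infinite play iff the largest priority seen infinitely often is even. The indices $\{1\}$, $\{0\}$, $\{1,2\}$ and $\{0,1\}$ give reachability, safety, B\"uchi and co-B\"uchi forms.

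\begin{proposition}\label{prop:index}
For every prefix-independent $\omega$-regular $W$ there is an index $I$ such that $W$-forms and $I$-forms translate into each other at cost $O(L)$.
\end{proposition}

This follows from the classical theory of deterministic parity automata \cite{wagner,carton}, and a proof is in the appendix. We call $I$ the \emph{index of $W$}. Our main theorem shows in particular that it is unique.

\begin{theorem}\label{theo:main}
Fix prefix-independent $\omega$-regular conditions $W$ and $W'$, with indices $I$ and $I'$.
\begin{enumerate}
\item If $I=I'$ or $|I|<|I'|$, translating $W$-forms into $W'$-forms costs $O(L)$.
\item In all other cases, it costs $L^{2\pm o(1)}$.
\item Translating $W$-forms into monotone circuits costs $L^{2\pm o(1)}$ if $|I|=1$, and $L^{3\pm o(1)}$ if $|I|\geq2$.
\end{enumerate}
If $|I|\geq 2$, the lower bounds already hold for forms with a single output.
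\end{theorem}

\section{Games with two hidden clocks}\label{sec:clocks}

Fix an integer $w\geq5$, let $n$ tend to infinity, and put
\[
c=100w^2,\qquad d=25w^3,\qquad t=\lceil\ln^2n\rceil,\qquad q=2nt,\qquad m=n^{2c}.
\]
Our forms will have size roughly $n^d$. Factors $n^{O(c)}$ are harmless, since $c/d=4/w$ can be made as small as we like.

All claims below are made for sufficiently large $n$. A quantity is \emph{polynomial} if it is at most $n^{O(1)}$. A set is \emph{large} if its uniform probability is at least $n^{-O(1)}$, and \emph{negligible} if that probability is $n^{-\omega(1)}$. The implied constants depend only on $w$ and the indices involved, and we will pass to large subsets only a bounded number of times. Note that a large set has probability at least $e^{-t}$.

A \emph{cell} is an element of $V=\{0,\dots,q\}^{d+1}$. Its entries, in the coordinates $0,\dots,d$, are called \emph{symbols}. The \emph{origin} is the cell $(0,\dots,0)$. Given an index $I$, a \emph{move} is a triple $(v,p,v')$ where $p\in I$ and the cells $v,v'$ differ in at most five coordinates. We call $v'$ its \emph{target}. The same number $\Delta$ of moves leaves each cell. We identify them with the non-zero elements of the group $\Sigma=\Z_{\Delta+1}$, which has size at most $n^6$.

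\begin{definition}
The $I$-form $\G_I$ is played in rounds, the first of which takes place at the origin. In a round at the cell $v$, Player 1 picks $\mu\in[m]$, Player 2 picks $\nu\in[m]$, Player 1 picks $s_1\in\Sigma$, and Player 2 picks $s_2\in\Sigma$. We call $(v,\mu,\nu,s_1,s_2)$ the \emph{record} of the round.

If $s_1+s_2=0$, the play ends in a leaf. Otherwise $s_1+s_2$ is a move $(v,p,v')$. First Player 1 and then Player 2 may now \emph{object}, which ends the play in a leaf. If neither does, the play passes a vertex of priority $p$, and a round at $v'$ begins.

A vertex of $\G_I$ stores just the record of the previous round, if there is one, and the choices made so far in the current round. All priorities not yet specified are $\min I$. Every leaf has its own input variable.
\end{definition}

The form $\G_I$ has one output and size $O(|V|m^4|\Sigma|^4)\leq n^{d+9c}$. Each leaf stores one or two records.

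A \emph{colouring} is a map $a:\{0,\dots,d\}\times\{0,\dots,q\}\to\Z_n$ with $a(i,0)=0$ for all $i$. It gives a cell $v$ the colour $a(v)=(a(i,v_i))_i\in\Z_n^{d+1}$. Player 1 will hold a colouring $a$ and read $a(v)$ as her clock, and Player 2 will do the same with a colouring $b$. The next definition says how the clocks are meant to advance.

\begin{definition}\label{def:schedule}
A \emph{schedule} for $I$ consists of colours $\gamma_P,\delta_P\in\Z_n^{d+1}$ for $0\leq P\leq T$ and priorities $p_P\in I$ for $0\leq P<T$, such that:
\begin{enumerate}
\item $\gamma_0=\delta_0=0$.
\item For each $P<T$ there are five coordinates outside of which $\gamma_P$ agrees with $\gamma_{P+1}$ and $\delta_P$ agrees with $\delta_{P+1}$.
\item In the graph with the edges $\gamma_P\xrightarrow{p_P}\gamma_{P+1}$, the largest priority on every closed walk is even. In the graph with the edges $\delta_P\xrightarrow{p_P}\delta_{P+1}$, it is odd.
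\end{enumerate}
A move $(v,p,v')$ is \emph{legal for Player 1} under $a$ if $(a(v),p,a(v'))=(\gamma_P,p_P,\gamma_{P+1})$ for some $P$. It is \emph{legal for Player 2} under $b$ if $(b(v),p,b(v'))=(\delta_P,p_P,\delta_{P+1})$ for some $P$. It \emph{performs step $P$} if both equations hold for this $P$.
\end{definition}

Fix a schedule. Besides her colouring, Player 1 holds \emph{pointers} $\pi_1:V\to[m]$ and a \emph{table} $x:V\times[m]\to\Sigma$. Player 2 likewise holds $\pi_2$ and $y$. A record $(v,\mu,\nu,s_1,s_2)$ is \emph{honest for Player 1} if $\mu=\pi_1(v)$ and $s_1=x(v,\nu)$. It is \emph{honest for Player 2} if $\nu=\pi_2(v)$ and $s_2=y(v,\mu)$.

The data of either player determine an input of $\G_I$. On this input the player wins exactly those leaves where all stored records are honest for that player, and where that player has not objected to a move legal for them. Thus $(a,\pi_1,x)$ determines \emph{the input of Player 1}, and $(b,\pi_2,y)$ determines \emph{the input of Player 2}.

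\begin{lemma}\label{lemma:inputs}
Each player wins $\G_I$ on their own input.
\end{lemma}
\begin{proof}
The player chooses honestly and objects exactly to the moves that are not legal for them. This wins at every leaf that can be reached. In an infinite play, the colours of the cells follow a path in that player's graph from Definition \ref{def:schedule}(3). So the largest priority seen infinitely often has the right parity.
\end{proof}

\section{Local signatures}\label{sec:local}

Throughout this section we fix a schedule for $I$, and an $I'$-form $\HH$ defining the same function as $\G_I$. We call the vertices of $\HH$ \emph{gates}. At the price of a constant factor in size, every gate has at most two successors. We assume that the number $S$ of gates is at most $n^{4d}$.

We need two elementary tools.

\begin{lemma}[Cleaning]\label{lemma:clean}
Given a large set $\Omega$ and polynomially many events, there is a large $\Omega'\subseteq\Omega$ whose intersection with each of the events is empty or large.
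\end{lemma}
\begin{proof}
Let there be $M$ events. As long as one of them meets the current set in a non-empty set of probability below $\Pr[\Omega]/2M$, remove that intersection. Each event is used at most once, so at least half of $\Omega$ remains.
\end{proof}

\begin{lemma}[Branching]\label{lemma:branch}
Let $E,\Theta$ be finite sets with $|\Theta|\geq2$, and let $h,l\geq1$. Suppose that each partial map $K$ from $E$ to $\Theta$ with at most $l$ arguments comes with a set $D(K)\subseteq E\setminus\dom K$ of size at most $h$. Then there is a set $\Lambda\subseteq E$ of size at most $(h|\Theta|)^l$ such that every partial map $F$ with at most $l$ arguments has a restriction $K$ with $\dom K\subseteq\Lambda$ and $\dom F\cap D(K)=\emptyset$.
\end{lemma}
\begin{proof}
Start with the empty restriction $K$ of $F$. While $\dom F$ meets $D(K)$, add one argument from the intersection. Over all $F$, at most $(h|\Theta|)^j$ maps with $j$ arguments arise. Let $\Lambda$ be the union of their sets $D(K)$ for $j<l$. Its size is at most $2h(h|\Theta|)^{l-1}$.
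\end{proof}

When $F$ extends $K$, we call $\dom F\setminus\dom K$ the \emph{petal} of $F$.

Let $k=|I'|$. We number the priorities of an index by \emph{levels}, starting with level $1$ for the largest. A level \emph{burdens} Player 1 if its priority is odd, and Player 2 otherwise. A \emph{signature} of a player is a tuple over $\{0,\dots,S\}$ indexed by the levels of $I'$ which burden that player. Signatures are ordered lexicographically, with an extra value $\infty$ on top.

For each input and each player, there is an assignment $g\mapsto f_g$ of signatures which is finite exactly on the gates from which the player wins, and which satisfies:
\begin{quote}
$(*)$ Let $g$ be a non-leaf gate of level $j$ with $f_g$ finite. For some successor $g'$, and for all successors if the opponent owns $g$, the signature $f_{g'}$ is finite and its part on the levels $\leq j$ is at most that of $f_g$. The inequality is strict if level $j$ burdens the player.
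\end{quote}
This is standard \cite{emerson,jurdzinski}. Fix a positional strategy winning on the whole winning region. As the component of $f_g$ for a priority $p$, take the greatest number of occurrences of $p$ on a path from $g$ that follows the strategy and contains no larger priority. We fix one assignment satisfying $(*)$ for each input and player.

A signature of each player together form a $k$-tuple, which we call a \emph{rank}. Ranks are also ordered lexicographically. If an edge of $\HH$ satisfies the inequalities in $(*)$ for both players, then the rank strictly decreases along it. Indeed, some component of level at most $j$ changes, and the first one to change must decrease.

The next lemma eliminates pointers and tables. In their place, each player holds one element of $\Sigma$ per cell, and each gate consults only a few of these.

\begin{lemma}\label{lemma:local}
There are sets $A_0,B_0$ of colourings, of probability at least $1/2$ each, with the following data. For every gate $g$ and $a\in A_0$, there is a set $J_1(g,a)$ of at most $w$ cells, and a signature $\sigma_1(g,a,z_1)$ of Player 1, possibly $\infty$, which depends on $z_1\in\Sigma^V$ only through its restriction to $J_1(g,a)$. Likewise there are $J_2(g,b)$ and $\sigma_2(g,b,z_2)$ for Player 2 and $b\in B_0$.

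Call $(g,a,z_1,b,z_2)$ a \emph{configuration} if both signatures are finite. Its \emph{rank} is the rank they form, its \emph{visible} cells are those in $J_1(g,a)\cap J_2(g,b)$, and we write $z=z_1+z_2$. Then:
\begin{enumerate}
\item At the start gate, all sets $J_1,J_2$ are empty and all signatures are finite.
\item For every configuration at a non-leaf gate $g$, replacing $g$ by a suitable successor gives a configuration of smaller rank.
\item Every configuration at a leaf has one of the following \emph{defects}: the origin is visible and has $z$-value $0$; or for some visible $v$, the value $z(v)$ is a move whose target is visible and has $z$-value $0$; or for some visible $v$, the value $z(v)$ is a move that is not legal for one of the players.
\end{enumerate}
\end{lemma}

\begin{proof}
First fix $a$ and $\pi_1$, and write $f_g(x)$ for the signature of Player 1 at $g$ on her input with table $x$. Clean the set of all tables with respect to the polynomially many events ``$f_g(x)=\sigma$ and $x$ extends $K$'', where $K$ is a partial table with at most $3w$ entries. Call the result $X$. For a partial table $F$ with at most $3w$ entries, put
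\[
\tilde f_g(F)=\min\{f_g(x)\mid x\in X\text{ extends }F\},\qquad\text{where }\min\emptyset=\infty.
\]
Extending $F$ cannot decrease this value.

Given $g$ and $K$, take a maximal family of extensions $F$ of $K$ with at most $3w$ entries, with $\tilde f_g(F)>\tilde f_g(K)$, and with pairwise disjoint petals. Let $D(K)$ be the union of the petals. Suppose the family has $s>0$ members. Then $\tilde f_g(K)$ is finite, so the set of $x\in X$ extending $K$ with $f_g(x)=\tilde f_g(K)$ is non-empty, and hence large. No such $x$ agrees with any member on its whole petal. By independence, $e^{-t}\leq(1-|\Sigma|^{-3w})^s$, and so $s\leq t|\Sigma|^{3w}$.

Lemma \ref{lemma:branch} now gives $\Lambda_g\subseteq V\times[m]$ of size at most $(3wt|\Sigma|^{3w+1})^{3w}\leq n^c$. If $F$ extends $K$ and avoids $D(K)$, then $\tilde f_g(F)=\tilde f_g(K)$ by maximality. Therefore
\begin{equation}\label{eq:junta}
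\tilde f_g(F)=\tilde f_g(F|_{\Lambda_g})\quad\text{for all $F$ with at most $3w$ entries.}
\end{equation}

Put $J_1(g,a)=\{v\mid(v,\pi_2(v))\in\Lambda_g\}$. The set $\Lambda_g$ depends on $a$ and $\pi_1$, but not on $\pi_2$. For random $\pi_2$, some $J_1(g,a)$ has more than $w$ elements with probability at most $S(n^c/m)^{w+1}\leq n^{-c}$, because $4d=cw$. The set at the start gate is non-empty with probability at most $n^{-c}$. We carry out the same construction for Player 2, with $\pi_1$ and $\pi_2$ exchanged. By averaging, we can fix $\pi_1,\pi_2$ so that neither failure occurs for at least half of the colourings of each player. These colourings form $A_0$ and $B_0$.

Say that $x$ \emph{matches} $z_1$ on a set of cells if $x(v,\pi_2(v))=z_1(v)$ for all $v$ in the set. Let $\sigma_1(g,a,z_1)$ be the least $f_g(x)$ over all $x\in X$ matching $z_1$ on $J_1(g,a)$. By \eqref{eq:junta}, if this value is finite, it is attained by a table matching $z_1$ on any prescribed superset of $J_1(g,a)$ with at most $3w$ cells. Define $\sigma_2$ symmetrically. Claim (1) follows from Lemma \ref{lemma:inputs}.

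For (2), choose $x\in X$ attaining $\sigma_1(g,a,z_1)$ and matching $z_1$ also on $J_1(g',a)$ for all successors $g'$. Then $\sigma_1(g',a,z_1)\leq f_{g'}(x)$ for these $g'$. So $(*)$ at $g$ carries over to $\sigma_1(\cdot,a,z_1)$, and in the same way to $\sigma_2(\cdot,b,z_2)$. Take the successor that $(*)$ provides for the owner of $g$.

For (3), the leaf $g$ cannot be a constant, since each player wins it on some input. So it carries the variable of a leaf of $\G_I$. Choose tables $x,y$ attaining the two signatures and matching $z_1,z_2$ also on the at most two cells recorded in that leaf. Each of its records $(v,\mu,\nu,s_1,s_2)$ is then honest for both players, so $s_1=x(v,\pi_2(v))=z_1(v)$ and $s_2=z_2(v)$. These equations hold for every configuration at $g$. Hence $v$ is visible, as otherwise we could change $z_1(v)$ or $z_2(v)$ and keep both signatures. If the leaf is reached by the outcome $0$, we obtain one of the first two defects. If it is reached by an objection, the objecting player wins it on their own input, which gives the third.
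\end{proof}

In a configuration, a \emph{token} is a visible cell $v$ with $z(v)\neq0$. We apply the terms for moves to a token through its move $z(v)$.

\begin{definition}
A configuration is \emph{$P$-valid} if every token performs some step $Q<P$, and every visible cell which is the origin or the target of a token is itself a token.
\end{definition}

The configurations at the start gate are $0$-valid, and $P$-validity implies $(P+1)$-validity. A valid configuration has no defect, so its gate is not a leaf.

A \emph{view} for Player $i$ is a condition on a colouring which prescribes, for one gate $g$ and one $z_i$, the set $J_i(g,\cdot)$ and the signature $\sigma_i(g,\cdot,z_i)$, and which also prescribes at most $7w(d+1)$ values of the colouring. Only the restriction of $z_i$ to the prescribed set matters, so there are polynomially many views.

For a fixed pair of colourings, most steps of our schedules will not be performed by any move. The next lemma lets us follow the schedule nevertheless, by changing one colouring in ways that the current gate does not notice.

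\begin{lemma}\label{lemma:step}
For every large $B\subseteq B_0$ there is a non-empty $B'\subseteq B$ such that the following holds for all $a\in A_0$ outside a negligible set. For every $P<T$ and every $P$-valid configuration with colourings in $\{a\}\times B'$, there is a $(P+1)$-valid configuration of smaller rank with colourings in $\{a\}\times B'$.
\end{lemma}

\begin{proof}
Obtain $B'$ by cleaning $B$ with respect to the views for Player 2. Consider a view satisfied in $B'$, a coordinate $i$, and values $\alpha,\beta\in\Z_n$. Call a symbol $s\neq0$ \emph{available} if some $b\in B'$ satisfying the view has $b(i,s)=\beta$. If $u$ of the $q$ non-zero symbols are unavailable, then $e^{-t}\leq(1-1/n)^u$, so $u\leq nt$. Thus at least $nt$ symbols are available.

For random $a$, the number of available symbols with $a(i,s)=\alpha$ is binomial with mean at least $t$. By the Chernoff bound, it exceeds $3w$ except with probability $e^{-t/8}$. A union bound shows that, outside a negligible set of colourings $a$, it exceeds $3w$ for all choices of the view, $i$, $\alpha$ and $\beta$.

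Take such an $a$, and a $P$-valid configuration $(g,a,z_1,b,z_2)$ with $b\in B'$. Let $U$ be its set of visible cells. Let $U^+$ be the union of $J_1(g,a)$ and the sets $J_1(g',a)$ for the successors $g'$ of $g$. Then $|U^+|\leq3w$. Call a cell of $U^+\setminus U$ \emph{due} if it is the origin or the target of a token. Each due cell has the colours $(\gamma_Q,\delta_Q)$ for some $Q\leq P$.

We construct for each due cell a move performing its step $Q$, with a target outside $U^+$. Start from the view of $b$ that prescribes $J_2(g,b)$, $\sigma_2(g,b,z_2)$, and the colours of the cells in $U^+$ and of the targets of tokens. For a due cell, go through the five coordinates $i$ that Definition \ref{def:schedule}(2) provides for step $Q$. Let $\alpha$ and $\beta$ be the $i$-th entries of $\gamma_{Q+1}$ and $\delta_{Q+1}$. Choose an available symbol $s$ with $a(i,s)=\alpha$ which no cell of $U^+$ has in coordinate $i$. Use $s$ in coordinate $i$ of the target, and add $b(i,s)=\beta$ to the view. The target agrees with the due cell in all other coordinates. The view remains satisfied in $B'$, and it never prescribes more than $4w(d+1)+15w\leq7w(d+1)$ values. Let $b'\in B'$ satisfy the final view.

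Every cell of $U^+\setminus U$ lies outside $J_1(g,a)$ or outside $J_2(g,b')$. By changing $z_1$ or $z_2$ there, we can give $z$ any value at that cell without affecting the signatures at $g$. Give each due cell its new move, and each other cell of $U^+\setminus U$ the value $0$. With the colourings $a,b'$, we obtain a configuration at $g$ of unchanged rank. It satisfies the conditions for $(P+1)$-validity with $U^+$, and hence with any subset of $U^+$, in the role of the visible cells. Now apply Lemma \ref{lemma:local}(2), noting that all visible cells at the successor lie in $U^+$.
\end{proof}

\begin{corollary}\label{corr:step}
Let $A\subseteq A_0$ and $B\subseteq B_0$ be large, and let $P<T$. Suppose that every pair in $A\times B$ has a $P$-valid configuration of rank at most $r$. Then some pair in $A\times B$ has a $(P+1)$-valid configuration of rank below $r$ in which a token performs step $P$.
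\end{corollary}
\begin{proof}
Pick $a\in A$ outside the negligible set. Apply Lemma \ref{lemma:step} to a $P$-valid configuration of least rank among those with colourings in $\{a\}\times B'$. The result is $(P+1)$-valid, but not $P$-valid.
\end{proof}

\section{B\"uchi forms need cubic circuits}\label{sec:cubic}

Both of our schedules encode digits by the bijection
\[
\nabla(e_1,\dots,e_d)=(e_1,\,e_2-e_1,\,\dots,\,e_d-e_{d-1})
\]
of $\Z_n^d$. Adding $1$ to all entries in an interval of positions changes at most two entries of the image, and only one if the interval is a suffix.

\begin{theorem}\label{theo:cubic}
Every monotone circuit of fan-in two for the function defined by $\G_{\{1,2\}}$ has at least $n^{3d-c}$ gates.
\end{theorem}

\begin{proof}
\emph{The schedule.} For $0\leq i<n^d$, let $\gray(i)$ be the image under $\nabla$ of the base-$n$ digits of $i$, most significant first. For $0\leq h<dt$, let $\theta(h)\in\Z_n^d$ have the entries $\lfloor(h+l)/d\rfloor\bmod t$ for $l=0,\dots,d-1$. Each of $\gray$ and $\theta$ changes in one entry when its argument is increased cyclically by one. Put $\ell=dtn^d$ and $T=n^d\ell-1$. For $P=i\ell+jdt+h$ with $0\leq i,j<n^d$ and $0\leq h<dt$, let
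\[
\gamma_P=(h,\ \gray(j)+\theta(h)),\qquad\delta_P=(0,\ \gray(i)).
\]
We call $i$ the \emph{lap} of $P$. Let $p_P=2$ if $\ell$ divides $P+1$, and $p_P=1$ otherwise. Each step changes at most four coordinates. The graph of Player 1 is a single cycle of length $\ell$ containing the priority $2$. The only cycles in the graph of Player 2 are self-loops of priority $1$. So this is a schedule.

Let $\HH$ be a circuit for the function, where we may assume $S\leq n^{4d}$. Number the gates so that successors have smaller numbers. We regard $\HH$ as a reachability form, and use the number of $g$ as the signature of Player 1 whenever she wins from $g$. This satisfies $(*)$, and makes the rank of a configuration the number of its gate.

Apply Lemma \ref{lemma:step} to $B_0$, obtaining $B'$. For $a\in A_0$ outside the negligible set, let $R_a(P)$ be the least gate with a $P$-valid configuration whose colourings are in $\{a\}\times B'$. Then $R_a(0)>R_a(1)>\dots>R_a(T)$.

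\smallskip\noindent
\emph{Claim.} For each gate $g$ and lap $i$ there is a set $\Lambda(g,i)$ of at most $n^c$ cells, independent of $a$, with the following property. If $P<T$ is in lap $i$ and $R_a(P+1)=g$, then $a(v)=\gamma_P$ for some $v\in\Lambda(g,i)$.

\smallskip
To prove this, call a move $(v,p,v')$ \emph{current} under $b$ if $(b(v),p,b(v'))=(\delta_Q,p_Q,\delta_{Q+1})$ for some $Q$ in lap $i$, and \emph{early} if this holds for some $Q$ in an earlier lap. All remaining moves, and the value $0$, have the status \emph{other}. A \emph{term} is a map with domain $J_2(g,b)$ of the form
\[
v\mapsto\bigl(z_2(v),\ z(v),\ \text{the status of $z(v)$ under $b$}\bigr),
\]
where $b\in B'$, the signature $\sigma_2(g,b,z_2)$ is finite, and $z\in\Sigma^V$ is arbitrary. For a partial map $K$, choose a maximal family of terms properly extending $K$ with pairwise disjoint petals. Let $D(K)$ be the union of the petals if there are at most $w$ of them, and empty otherwise. Lemma \ref{lemma:branch} gives a set $\Lambda(g,i)$ of size at most $(3w^2|\Sigma|^2)^w\leq n^c$.

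Let $(g,a,z_1,b,z_2)$ be $(P+1)$-valid with $b\in B'$. Let $F$ be its term, with $z=z_1+z_2$, and let $K$ be the restriction of $F$ given by Lemma \ref{lemma:branch}. By maximality, either $K=F$ or the family for $K$ has more than $w$ members. In both cases some term extends $K$ with a petal disjoint from $J_1(g,a)$. Let this term come from $b'$ and $z_2'$.

Then $(g,a,z_1,b',z_2')$ is a configuration. Its visible cells lie in $\dom K\subseteq\Lambda(g,i)$, they were visible before, and they keep their $z$-values and statuses. A current token performs the same step as before. An early token still performs a step in a lap before $i$, since $\gamma_Q$ and $p_Q$ depend only on $Q$ modulo $\ell$. So the new configuration is $(P+1)$-valid. It is not $P$-valid, because $g<R_a(P)$. Hence one of its tokens performs step $P$, which proves the claim.

\smallskip\noindent
\emph{Counting.} Fix $i,j$ and put $P_\tau=i\ell+jdt+\tau d$ for $0\leq\tau<t$. As $\theta(\tau d)=(\tau,\dots,\tau)$, any two of the colours $\gamma_{P_\tau}$ differ in every coordinate. Thus $t'\geq t-d-1$ of them have no zero entry.

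Fix also an interval of $n^{d-c}$ consecutive gate numbers, and let $\Lambda$ be the union of the corresponding sets $\Lambda(g,i)$. Then $|\Lambda|\leq n^d$. A given list of $t'$ cells receives those $t'$ colours from a random $a$ with probability $0$ or $n^{-(d+1)t'}$. So $a(\Lambda)$ contains all $\gamma_{P_\tau}$ with probability at most $n^{-t'}$.

There are polynomially many choices of $i$, $j$ and the interval. We can therefore take $a\in A_0$, outside the negligible set of Lemma \ref{lemma:step}, for which this never happens. By the claim,
\[
R_a(P_0+1)-R_a(P_{t-1}+1)\geq n^{d-c}
\]
for each of the $n^{2d}$ pairs $(i,j)$. Since $R_a$ is decreasing, these differences add up to at most $S$.
\end{proof}

\section{Every priority matters}\label{sec:hierarchy}

\begin{theorem}\label{theo:hierarchy}
Let $I$ and $I'$ be dual indices of cardinality $k\geq2$. Every $I'$-form of out-degree at most two for the function defined by $\G_I$ has at least $n^{2d-k-c}$ vertices.
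\end{theorem}

Let $\HH$ be such a form, where again we may assume $S\leq n^{4d}$. Let $X_j$ be the player burdened by level $j$ of $I$. By duality, level $j$ of $I'$ burdens the opponent of $X_j$. We exploit this as follows: while $\HH$ measures progress at level $j$, we let the clock of $X_j$ run, so that the opponent has to count its ticks. We do not know in advance when $\HH$ will change levels, and so the schedule has to contain all possibilities.

\subsection*{The schedule}

We define an ordered tree whose root has level $1$. A node of level $j\leq k$ has a first child of level $j+1$, reached by the label $\downarrow$. If the path to the node contains fewer than $d$ digits of $X_j$, it has $n$ further children of level $j$. These are reached by the labels $0,\dots,n-1$, which count as \emph{digits of $X_j$}. A node of level $k+1$ has two leaves as children, with the labels \emph{left} and \emph{right}. Number the leaves $0,\dots,T$ in order.

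The \emph{address} of a leaf for a player is its sequence of labels, with the digits of the opponent replaced by $*$. Its \emph{shape} is obtained by replacing all digits by $*$. The number of shapes does not depend on $n$, so we can number them by elements of $\Z_n$, using $0$ for the shape of the first leaf.

The colour $\gamma_P$ consists of the number of the shape of leaf $P$, followed by $\nabla(e_1,\dots,e_d)$. Here $e_1,\dots,e_d$ are the digits of Player 1 on the path to the leaf, padded with zeros. Define $\delta_P$ in the same way for Player 2. A player's colour determines that player's address. If the lowest common ancestor of the leaves $P$ and $P+1$ has level $j$, let $p_P$ be the priority of level $\min(j,k)$ in $I$.

\begin{lemma}
This is a schedule for $I$.
\end{lemma}
\begin{proof}
The first leaf has no digits, so $\gamma_0=\delta_0=0$. Within any subtree, the path to the first leaf has no digits, and all digits on the path to the last leaf are $n-1$. Passing to the next leaf thus adds $1$ modulo $n$ to a possibly empty interval of each player's padded digits. Together with the shape, at most five coordinates change.

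Consider a closed walk in the graph of a player $X$, and let $j$ be the level of its largest priority. Suppose $X=X_j$. If $j<k$, cut every address after its $j$-th $\downarrow$; if $j=k$, keep it whole. A step with a smaller priority leaves the cut address unchanged. A step with the priority of level $j$ increases it lexicographically, because $X$ sees the label that increases at the common ancestor. This is impossible on a closed walk. So level $j$ burdens the opponent, as required.
\end{proof}

\subsection*{Descending the tree}

For an inner node $N$, let $P_N<P'_N$ be the numbers of the first and last leaves below it.

\begin{definition}
A \emph{situation} consists of an inner node $N$, large sets $A\subseteq A_0$ and $B\subseteq B_0$, and ranks $r^-,r^+$, such that:
\begin{enumerate}
\item[(S1)] Every pair in $A\times B$ has a $P_N$-valid configuration of rank at most $r^+$.
\item[(S2)] Every $P'_N$-valid configuration with colourings in $A\times B$ has rank at least $r^-$.
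\end{enumerate}
A \emph{refinement} is a situation at a descendant of $N$, with subsets of $A$ and $B$, and with a subinterval of $[r^-,r^+]$.
\end{definition}

Replacing $N$ by any inner descendant, and keeping everything else, gives a refinement.

The \emph{digits} of a colour are obtained by applying $\nabla^{-1}$ to its last $d$ entries. An \emph{item} of $a\in A_0$ is a pair $(\sigma_1(g,a,z_1),a(v))$ with a finite signature and $v\in J_1(g,a)$. Each $a$ has at most $Sw|\Sigma|^w$ items. An item is \emph{relevant} in a situation if its signature is Player 1's part of some rank in $[r^-,r^+]$, and the digits of its colour begin with her digits on the path to $N$. The \emph{weight} of Player 1 is the largest number of relevant items of any $a\in A$. The weight of Player 2 is defined symmetrically.

Apply Corollary \ref{corr:step} with $P=P_N$. By (S2), the configuration it gives has a rank in $[r^-,r^+)$, and it has a token with the colours $\gamma_{P_N},\delta_{P_N}$. Consequently, \emph{in every situation $r^-<r^+$, and both weights are at least $1$}. The \emph{depth} of a situation is the first level at which $r^-$ and $r^+$ differ. Refining never increases a weight and never decreases the depth.

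\begin{lemma}\label{lemma:descend}
Consider a situation whose node has children labelled by digits of the player $X$. There is a refinement at one of these children such that:
\begin{enumerate}
\item The weight of $X$ is multiplied by at most $5/n$.
\item If the old depth is a level of $I'$ that burdens the opponent of $X$, then the depth increases or the weight of the opponent is multiplied by at most $5/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The definitions involved are symmetric, so let $X$ be Player 1. Write $\omega_1,\omega_2$ for the weights and $j$ for the depth. Write $Ne$ for the child of $N$ with the digit $e$.

For $a\in A$, call $e$ \emph{light} if at most $2\omega_1/n$ relevant items of $a$ have $e$ as their next digit. At least $u=\lceil n/2\rceil$ digits are light. Let $e_1(a)<\dots<e_u(a)$ be the first $u$ of them. Clean $A$ with respect to all conjunctions of a view for Player 1 with one condition $e_s(a)=e$. Call the result $A'$.

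For $b\in B$ and $1\leq s\leq u$, let $R_b(s)$ be the least rank of a $P_{Ne_s(a)}$-valid configuration with colourings $(a,b)$, where $a$ ranges over $A'$. By (S1) and (S2),
\[
r^+\geq R_b(1)\geq R_b(2)\geq\dots\geq R_b(u)\geq r^-.
\]
In particular, all these ranks agree on the levels before $j$.

For each $b$ we choose some $s<u$. If level $j$ of $I'$ burdens Player 1, any choice will do. Otherwise, choose $s$ such that $R_b(s)$ and $R_b(s+1)$ agree at level $j$, if this is possible. If it is not, the components at level $j$ strictly decrease. They delimit $u-1$ closed intervals, and every number lies in at most two of these. Level $j$ is part of the signature of Player 2. So we can choose $s$ such that at most $2\omega_2/(u-1)\leq5\omega_2/n$ relevant items of $b$ have their component at level $j$ in the $s$-th interval.

Next choose a configuration attaining $R_b(s)$, and let $a$ be its first colouring. Write down $s$, the digit $e=e_s(a)$, and the ranks $R_b(s)$ and $R_b(s+1)$. Also write down the view of $a$ that prescribes the set $J_1$ and the signature $\sigma_1$ of this configuration, and the colours of its tokens and their targets. There are polynomially many possibilities for these data, so they are the same for all $b$ in some large set $B''\subseteq B$. Let $A''$ consist of those $a\in A'$ that satisfy the common view and have $e_s(a)=e$. This set is non-empty, and hence large.

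We claim that $Ne$, $A''$, $B''$ and the common interval $[R_b(s+1),R_b(s)]$ form a situation. In the configuration chosen for $b\in B''$, the first colouring can be replaced by any $a\in A''$ without affecting the rank or validity. This gives (S1). For $a\in A''$ we have $P'_{Ne}\leq P_{Ne_{s+1}(a)}$, so the definition of $R_b(s+1)$ gives (S2).

Claim (1) holds because $e$ is light for every $a\in A''$. For (2), the depth increases if the two new ranks agree at level $j$. If they do not, every $b\in B''$ chose $s$ by the counting rule, which bounds the new weight of Player 2 by $5\omega_2/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:hierarchy}]
Start at the root, with $A_0$, $B_0$ and the interval of all ranks. This is a situation by Lemma \ref{lemma:local}(1).

As long as the depth $j$ is less than $k$, follow labels $\downarrow$ until the node has level $j$. If $X_j$ has fewer than $d$ digits on the path, apply Lemma \ref{lemma:descend} and repeat. During this phase the level of the node never exceeds the depth. Level $j$ of $I'$ burdens the opponent of $X_j$, so each application multiplies \emph{both} weights by at most $5/n$, unless it increases the depth. The phase ends in one of two ways.

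\begin{enumerate}
\item[(a)] The depth is $j<k$, and $X_j$ has $d$ digits. Let $Y=X_{j+1}$ be the opponent. Descend to level $j+1$ and apply the lemma until $Y$ has $d$ digits.
\item[(b)] The depth is $k$. The node then has level at most $k-1$, as $k\geq2$. Let $Y=X_{k-1}$. Descend to level $k-1$ and apply the lemma until $Y$ has $d$ digits. Then descend to level $k$ and apply it until $X_k$ has $d$ digits. Throughout, the depth is $k$, and level $k$ of $I'$ burdens $Y$.
\end{enumerate}

In both cases the lemma has been applied $2d$ times in total. Each application multiplied the weight of $Y$ by at most $5/n$, unless it increased the depth, which happens at most $k-1$ times. The final weight is at least $1$, so
\[
1\leq Sw|\Sigma|^w\,(5/n)^{2d-k+1}.
\]
Since $w|\Sigma|^w\leq n^c$, we get $S\geq n^{2d-k-c}$.
\end{proof}

\section{Proving the main theorem}\label{sec:proof}

The upper bounds use the following result \cite{lazic}, \cite[Theorem 2.2 and Section 4.1]{czerwinski}. For a fixed set of priorities and every $L$, there is a deterministic safety automaton with $L(\log L)^{O(1)}$ states that has two properties. It accepts the priority sequence of every infinite path in any graph with at most $L$ vertices in which every cycle has an even largest priority. It rejects every sequence whose limit superior is odd. Shifting priorities gives an automaton with the parities exchanged. We call these the automata of Player 1 and Player 2.

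\begin{proposition}\label{prop:upper}
For a fixed index $I$, translating $I$-forms into safety forms or into reachability forms costs at most $L^2(\log L)^{O(1)}$. Translating them into monotone circuits costs at most $L^3(\log L)^{O(1)}$, and $O(L^2)$ if $|I|=1$.
\end{proposition}
\begin{proof}
Run the automaton of a player alongside the game, and send the play to a constant leaf losing for that player if it rejects. If the player follows a positional winning strategy, the automaton never rejects. (For finite plays, add self-loops of the player's parity at the leaves.) If the opponent follows a winning strategy, it rejects every infinite play. So the function is preserved if all remaining infinite plays are awarded to the player. This gives a safety form for Player 1, and a reachability form for Player 2.

Running both automata preserves the function for the same reason, however simultaneous rejections are scored. Every infinite sequence is rejected by one of them, so the reachable part of this product is acyclic. Finally, if $|I|=1$, it suffices to count moves, and after $L$ of them to award the play to the player who wins infinite plays.
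\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
By Proposition \ref{prop:index} we may work with $I$-forms and $I'$-forms. In case (1), the index $I'$ contains a shift of $I$ by an even number. All other upper bounds follow from Proposition \ref{prop:upper}, since $I'$-forms include the safety forms or the reachability forms.

Given $L$, take $n=\lfloor L^{1/(d+9c)}\rfloor$. As $w$ grows,
\[
\frac{3d-c}{d+9c}\to3\qquad\text{and}\qquad\frac{2d-k-c}{d+9c}\to2.
\]
So for every $\varepsilon>0$ and all sufficiently large $L$, Theorems \ref{theo:cubic} and \ref{theo:hierarchy} give the lower bounds $L^{3-\varepsilon}$ and $L^{2-\varepsilon}$, for forms with a single output.

Exchanging the players and the constants, and shifting priorities by one, turns a form for $f$ into a form of the dual index for $\bar y\mapsto\neg f(\neg\bar y)$. It also turns circuits into circuits. Hence the cubic bound holds for co-B\"uchi forms too, and thus whenever $|I|\geq2$. In case (2) with $|I|\geq2$, the dual of $I$ contains an even shift of $I'$, so Theorem \ref{theo:hierarchy} applies.

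It remains to treat $|I|=1$. Take a co-B\"uchi form of size at most $L$ whose function needs B\"uchi forms of size $L^{2-\varepsilon}$. For each vertex $u$ of priority $1$, redirect its incoming edges to a new leaf with a new variable $x_u$, and make $u$ a start vertex. Now every play sees the priority $1$ at most once, so we have a safety form of size $O(L)$. Write $f_0(\bar x,\bar y)$ for its original output and $f(\bar x,\bar y)$ for the new ones. By the usual fixed point description of co-B\"uchi games, the original function is $f_0(\mu\bar x.f(\bar x,\bar y),\bar y)$.

In any reachability form for $(f_0,f)$, we can connect the leaves labelled $x_u$ to the start vertex for the corresponding bit of $f$. This computes the least fixed point, as observed before \cite[Proposition 10]{pauly}. We obtain a reachability form for the original function that is at most twice as large. Reachability forms are B\"uchi forms, so translating safety into reachability costs at least $L^{2-o(1)}$. The converse direction follows by duality. Circuits are both safety and reachability forms, which gives the remaining bound in (3).
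\end{proof}

\section{Application to fixed point operators}\label{sec:application}

Fix operators $\eta_1,\dots,\eta_h\in\{\mu,\nu\}$ with $h\geq 1$. Let $f(\bar x_1,\dots,\bar x_h,\bar y)$ be monotone, with each $\bar x_j$ as long as the output of $f$, and consider the function
\[
\bar y\ \mapsto\ \eta_1\bar x_1\cdots\eta_h\bar x_h.\,f(\bar x_1,\dots,\bar x_h,\bar y).
\]
We use the standard correspondence with parity games \cite{emerson,rudiments}. A form for this function is obtained from a circuit for $f$ by connecting the leaves for each $\bar x_j$ to the outputs. The connections get priorities that are odd for $\mu$, even for $\nu$, and non-increasing in $j$, and all other vertices get the least of these priorities. Conversely, the winning region of a parity form is such a nested fixed point of its one-step operator, which has a circuit of linear size. Theorem \ref{theo:main} therefore yields:

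\begin{corollary}
Let $f$ range over the functions with monotone circuits of size at most $K$. The worst-case monotone circuit size of the nested fixed point is $K^{2\pm o(1)}$ if all $\eta_j$ are equal, and $K^{3\pm o(1)}$ otherwise.
\end{corollary}

For a single $\mu$, this answers the first part of \cite[Open Question 11]{pauly} up to a factor $K^{o(1)}$. The second part, where $f$ is given by a reachability form of size $L$, has the same answer $L^{2\pm o(1)}$. Circuits are reachability forms, which gives the lower bound. The least fixed point again has a reachability form of size $O(L)$, which gives the upper bound.

In the same language, Theorem \ref{theo:main}(2) concerns systems of monotone boolean equations with a fixed number $k$ of alternating blocks. Rewriting such a system with the opposite outermost operator, or (for $k\geq2$) with $k-1$ blocks, can nearly square its size.

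\section{Conclusion}

For parameter-free forms with a fixed prefix-independent $\omega$-regular winning condition, conciseness is governed by the parity index, and the only exponents that occur are $1$, $2$ and $3$. Each additional priority can save almost a square. Yet the savings do not accumulate: any fixed number of priorities saves at most a square over one priority, and at most a cube over circuits, up to polylogarithmic factors.

Our lower bounds rely on monotonicity, and say nothing about the running time of general algorithms for parity games. Within the monotone setting, what remains is the gap hidden in the $o(1)$ terms.

\begin{question}
Are the upper bounds of Proposition \ref{prop:upper} tight up to polylogarithmic factors in all cases covered by parts (2) and (3) of Theorem \ref{theo:main}?
\end{question}

\appendix
\section*{Additional remarks}

For completeness we prove Proposition \ref{prop:index}, by a relabelling of priorities in the style of \cite{carton}.

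\begin{proof}[Proof of Proposition \ref{prop:index}]
Take a deterministic parity automaton for $W$. By prefix-independence, every reachable state recognizes $W$, so we may restrict the automaton to a bottom strongly connected component. A \emph{loop} is the set of states of a non-empty closed walk, and its \emph{parity} is that of its largest priority.

We show by induction that the states of each loop $C$ can be given new priorities from an interval $I_C$ with two properties. First, every loop inside $C$ keeps its parity. Second, there is a state through which, for each $p\in I_C$, some closed walk inside $C$ has the largest priority $p$.

Let $C_1,\dots,C_s$ be the maximal loops inside $C$ of the opposite parity. If there are none, one priority suffices. Otherwise they are pairwise disjoint, since a union of loops of the same parity has that parity whenever it is a loop. For the same reason, every loop covered by $C_1\cup\dots\cup C_s$ lies within a single $C_i$. Apply the induction hypothesis to each $C_i$, and shift the intervals by even numbers so that they have a common maximum $p$. Give all remaining states of $C$ the priority $p+1$. The longest of the intervals, extended by $p+1$, and its distinguished state have both properties.

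Apply this to the whole automaton, and shift the interval by an even number to obtain an index $I$. The product with the automaton turns $W$-forms into $I$-forms of linear size. Conversely, let $u_p$ be the word read along the closed walk for $p\in I$. Then $u_{p_0}u_{p_1}\cdots\in W$ iff $\limsup_ip_i$ is even. Replacing each vertex of priority $p$ by a path labelled with $u_p$ therefore turns $I$-forms into $W$-forms of linear size.
\end{proof}

\end{document}
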